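# The Price of Specialization: A Rate–Distortion Law for Local Linear Heads on Independent Sparse Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

Hübotter et al. (2025) attribute the success of test-time training (TTT) to *specialization*: a linear head of width $d_2$ cannot learn $d_1\gg d_2$ concepts everywhere, but may learn them locally. In their example, a global head has error $1-d_2/d_1$. We determine how far specialization can lower this error for an isotropic random linear task, when features and routing are chosen independently of the task.

Suppose that concepts are independent, with $s\ge1$ active on average and arbitrary activation laws of finite variance. If the head is selected using $R$ nats of information about the input, the least relative error is within $5\sqrt{s/d_2}$ of an explicit convex program. The lower bound covers all nonlinear features and routers. The matching construction uses no superposition. For equally frequent concepts of unit magnitude and $1\ll s\ll d_2\le d_1$, the best mixture of $M$ heads has error $1-\rho+o(1)$, where $\rho$ is the largest number in $[d_2/d_1,1]$ with $s\,\mathrm{kl}(\rho\,\|\,d_2/d_1)\le\log M$. We deduce an example in which TTT has vanishing error, although no head fits the distribution of its neighborhood and a mixture needs $(d_1/d_2)^{(1-o(1))s}$ heads to match it.

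## 1 Introduction

Under the linear representation hypothesis (LRH), an input activates a few of many concepts, and the target is linear in their activations. A model with fewer features than concepts has to drop some concepts or superimpose them. Hübotter et al. (2025) argue that TTT overcomes this shortage by spending the model's capacity on one neighborhood at a time.

Their theory describes two extremes. A single head on random features has error $1-d_2/d_1$ when each input has one concept. A local head attains the sparse-regression rate, *provided that* the neighborhood is explained by few concepts that the features can express. They also find experimentally that a mixture of precomputed local heads approaches TTT as the number of heads grows. The range between the extremes is left open:

> *How much error does a given amount of specialization remove, if the features and the regions are chosen as well as possible?*

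**Setting: specialization as a rate.** We measure specialization by the mutual information $R$ between the input and the choice of head. A global model has $R=0$, and a mixture of $M$ experts has $R\le\log M$. Features and routers may be arbitrary nonlinear maps. They may be optimized for the distribution of tasks, but only the heads see the particular task.

It is easy to analyze experts that each store a list of $d_2$ concepts. The difficulty is that an expert can instead superimpose all $d_1$ concepts, while the router sends it only those inputs on which the interference is favorable. We show that this gains almost nothing when concepts are independent and $d_2\gg s$.

- **How much? (§3)** For independent concepts, we find the optimal error at every rate, up to $5\sqrt{s/d_2}$. The lower bound extends to dependent concepts if their total correlation is added to the rate.
- **When? (§4)** For many independent bounded activations and $d_2\gg s$, the same formula gives the optimal error of $M$ experts. We solve it for uniform and Zipf frequencies.
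- **Why? (§5)** The lower bound also applies to individual neighborhoods. We use it to show that TTT can succeed where no local head fits the neighborhood.

## 2 Related work

**TTT.** Training on the neighbors of a test point goes back to local learning (Bottou & Vapnik, 1992) and was applied to language models by Hardt & Sun (2024). Bertolissi et al. (2025) approximate it with precomputed experts. Our starting point is the global lower bound of Hübotter et al. (2025), which treats one head, one active concept and random features.

**Mixtures of experts.** The closest lower bound we know is due to Boix-Adserà & Rigollet (2025). They separate mixtures by their number of expert configurations, using the fact that a Gaussian conditioned on a large set retains a covariance of high rank. Their inputs are dense and their constants are unspecified. We also study conditional second moments, but obtain the whole error curve for sparse inputs. Approximation by a library of subspaces appears earlier as local PCA (Kambhatla & Leen, 1997) and as nonlinear width (Temlyakov, 1998). Related tradeoffs for set queries are known from lopsided set disjointness (Pătraşcu, 2011).

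**Superposition.** Elhage et al. (2022) observe that a single linear autoencoder gains nothing from superposition, whereas one with a nonlinear output does. Our result extends the first observation to arbitrary routing. Chaudhari et al. (2025) and Herbst et al. (2026) report that trained experts are more monosemantic than dense layers. Garg et al. (2026) bound the width needed to read every concept with a fixed linear probe, a setting without routing.

**Techniques.** We use the classical dual form of the rate–distortion function (Berger, 1971) and rejection sampling (Harsha et al., 2010). The idea of combining a Fourier transform with the Brascamp–Lieb inequality is due to Ball (1989). Rudelson & Vershynin (2015) applied it to projections of independent variables.

## 3 *How much* can specialization help?

### 3.1 Setting

We identify an input with its concept vector $z=\Phi(x)\in\mathbb R^{d_1}$ and write

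$$p_j=\mathbb P(z_j\ne0),\qquad m_j=\mathbb E z_j^2,\qquad s=\sum_jp_j,\qquad S=\sum_jm_j\in(0,\infty).$$

Concepts with $p_j=0$ are discarded. Let $\nu$ be the product of the marginals of $z$. The *total correlation* $\tau=\mathrm{KL}(\mathrm{law}(z)\,\|\,\nu)$ vanishes exactly when concepts are independent.

The target is $\langle z,w\rangle$ for a random task with $\mathbb E\,ww^\top=I$. Unequal importance of concepts can be absorbed into the scale of $z_j$. Logarithms are natural, and $\mathrm{kl}(\cdot\|\cdot)$ is the divergence between Bernoulli laws.

**Definition (Specialized model).** A *specialized model* of width $d_2$ consists of

- a finite-valued context $T$ such that $(T,z)$ is independent of $w$,
- measurable feature maps $\Psi_t:\mathbb R^{d_1}\to\mathbb R^{d_2}$, and
- heads $v_t(w)\in\mathbb R^{d_2}$, which may depend on $w$ in any measurable way.

Its *rate* is $I(z;T)$, and its *error* is

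$$\mathrm{err}=\frac1S\,\mathbb E\big(\langle z,w\rangle-\langle\Psi_T(z),v_T(w)\rangle\big)^2 .$$

The model is *monosemantic* if each $\Psi_t$ simply lists at most $d_2$ coordinates of $z$.

Since heads know $w$, our lower bounds hold with unlimited noiseless data. The features cannot be allowed to know $w$, because the single feature $\langle z,w\rangle$ would solve the task. The definition also covers top-$K$ routing among $M$ heads with task-independent gates. In that case $d_2$ is the total active width and the rate is at most $\log\binom MK$.

### 3.2 Results

Think of a random expert that stores concept $j$ with probability $\delta_j$. Routing changes this probability to $\rho_j(z_j)$ for the selected expert. This suggests the convex program

$$D(R,d)=\inf\Big\{\frac1S\sum_j\mathbb E\big[z_j^2(1-\rho_j(z_j))\big]\;:\;\sum_j\delta_j\le d,\;\;\sum_j\mathbb E\,\mathrm{kl}(\rho_j(z_j)\,\|\,\delta_j)\le R\Big\},\tag{1}$$

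over numbers $\delta_j\in[0,1]$ and measurable functions $\rho_j:\mathbb R\to[0,1]$.

**Theorem 1 (Law of specialization).** *Let $R\ge0$.*

*(a) For any concept distribution, every specialized model of width $d_2$ and rate at most $R$ satisfies*
$$\mathrm{err}\ge D(R+\tau,d_2)-5\sqrt{s/d_2}.$$

*(b) If concepts are independent and $s\ge1$, some monosemantic model of width $d_2$ and rate at most $R$ satisfies*
$$\mathrm{err}\le D(R,d_2)+3\sqrt{s/d_2}.$$

The remainder does not depend on $R$, on $d_1$ or on the activation laws, which may be nonnegative or heavy-tailed. At the width $d_2=\Omega(s\log d_1)$ assumed by Hübotter et al., it is $O(1/\sqrt{\log d_1})$.

Some condition on the width is necessary. With activations in $\{0,\pm1\}$, one expert of width one per input has zero error. Every monosemantic model has error at least $1-d_2/s$.

> **Takeaway 1.** For independent concepts and linear heads, superposition and nonlinear features improve on the best monosemantic model of the same width and rate by at most $8\sqrt{s/d_2}$.

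## 4 *When* are there enough experts?

A *mixture of $M$ experts* is a specialized model whose context takes at most $M$ values. This is a stronger constraint than having rate $\log M$. When no single activation dominates, the two constraints lead to the same error.

**Theorem 2 (Optimal mixtures).** *Consider a sequence of instances with independent concepts, $|z_j|\le1$, $S\to\infty$ and $s/d_2\to0$. For any sequence $M\ge1$, the infimum of the error over mixtures of $M$ experts of width $d_2$ is*
$$D(\log M,d_2)+o(1).$$
*This value is achieved by monosemantic experts $T_1,\dots,T_M\subseteq[d_1]$ with the router $z\mapsto\arg\max_i\sum_{j\in T_i}z_j^2$.*

Call concepts *flat* if $z_j\in\{0,\pm1\}$, which includes binary concepts. Define

$$\varrho(\delta,r)=\max\{\rho\in[\delta,1]:\mathrm{kl}(\rho\|\delta)\le r\}.$$

**Corollary 3 (Uniform frequencies).** *Let concepts be independent and flat, with $p_j=s/d_1$, $s\to\infty$, $s/d_2\to0$ and $d_2\le d_1$. The optimal error of $M$ experts is*
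$$1-\varrho\Big(\frac{d_2}{d_1},\frac{\log M}s\Big)+o(1).$$
*If also $d_2/d_1\to0$, this equals $\big(1-\frac{\log M}{s\log(d_1/d_2)}\big)_++o(1)$.*

At $M=1$ we recover the value $1-d_2/d_1$. Pinsker's inequality gives $\varrho(\delta,r)\le\delta+\sqrt{r/2}$, so this value persists for all $M=e^{o(s)}$. At the ratio $d_2/d_1=1/8$ of the ImageNet autoencoder of Hübotter et al., halving the error asymptotically takes about $e^{0.54s}$ experts.

**Corollary 4 (Zipf frequencies).** *Let concepts be independent and flat, with $p_j=\min\{1,c/j\}$, $1\le c=d_1^{o(1)}$ and $d_1\to\infty$. Let $d_2=d_1^{\beta+o(1)}$ and $\log M=(r+o(1))\,s\log d_1$, for fixed $\beta\in(0,1)$ and $r>0$. The optimal error of $M$ experts tends to*
$$\big(1-\beta-\sqrt{2r}\big)_+.$$

> **Takeaway 2.** In the uniform model, any constant improvement over a global head takes exponentially many experts in the number of active concepts.

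## 5 *Why* can TTT do better?

The neighborhoods used by TTT overlap and do not define a router. Nevertheless, Theorem 1 limits how well any one of them can be fitted.

**Corollary 5 (One neighborhood).** *Let concepts be i.i.d. and flat, and let $d_2\le d_1$. Let $B$ be a set of probability $\pi>0$, chosen independently of the task, with $s_B=\mathbb E[\|z\|^2\mid z\in B]>0$. For every feature map $\Psi$ of width $d_2$ and every head $v(w)$,*

$$\frac1{s_B}\mathbb E\Big[\big(\langle z,w\rangle-\langle\Psi(z),v(w)\rangle\big)^2\,\Big|\,z\in B\Big]\ge1-\varrho\Big(\frac{d_2}{d_1},\frac{\log(1/\pi)}{s_B}\Big)-5\sqrt{\frac{s_B}{d_2}}.$$

*If $s/d_2\to0$ and $\log(1/\pi)=o(s)$, the right side is $1-d_2/d_1-o(1)$.*

A neighborhood that contains at least one of $N$ training points in expectation has $\pi\ge1/N$. For $N=e^{o(s)}$, such a neighborhood is therefore as hard to fit as the whole distribution.

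TTT can still succeed. Let the $z_j$ be i.i.d., equal to each of $\pm1$ with probability $p/2$ and zero otherwise, where $p=s/d_1$. Let $\Psi(z)=Pz$, where $P$ has i.i.d. $\mathcal N(0,1/d_2)$ entries. Draw training inputs $z^1,\dots,z^N$ and a test input $z^\star$ independently, with labels $y_i=\langle z^i,w\rangle$. Take one gradient step from zero on the squared loss of the neighbors:

$$B^\star=\{z:\langle\Psi(z),\Psi(z^\star)\rangle\ge\tfrac12\},\qquad\hat v=\frac2{Np}\sum_{i:\,z^i\in B^\star}y_i\Psi(z^i).$$

**Proposition 6 (Prediction without a local fit).** *In this example, suppose that $d_1\to\infty$, $s\gg\log d_1$, $s^2\log d_1\ll d_2\ll d_1$ and $N\gg d_1$.*

1. *TTT has vanishing error: $\frac1s\mathbb E(\langle z^\star,w\rangle-\langle\Psi(z^\star),\hat v\rangle)^2=O(s^2/d_2+d_1/N)$.*
2. *With probability $1-o(1)$ over $P$ and $z^\star$, every head on any $d_2$ task-independent features has relative error at least $1-o(1)$ on fresh points from $B^\star$.*
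3. *A mixture of width $d_2$ with vanishing error needs at least $(d_1/d_2)^{(1-o(1))s}$ experts.*

For instance, take $s=\log^2d_1$, $d_2=\lceil\log^6d_1\rceil$ and $N=\lceil d_1\log d_1\rceil$. By Corollary 3, even storing one head per training point then leaves error $1-o(1)$.

Part 1 is a routine random-projection estimate, and the content lies in its contrast with parts 2 and 3. TTT avoids the lower bound because it evaluates each head only at the point for which that head was trained. This does not contradict the guarantee of Hübotter et al., which assumes that a good local fit exists.

> **Takeaway 3.** Accurate TTT does not imply that the adapted head has learned its neighborhood, or that a moderate number of stored heads can replace it.

## 6 Conclusion

For independent sparse concepts and $d_2\gg s$, the program (1) determines how far specialization of linear heads can improve on global training. For other distributions, Theorem 1(a) shows that any larger gain requires dependence between concepts.

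Our matching construction needs independence, and our lower bound needs a linear read-out. We do not know the optimal error for strongly dependent concepts, or the best order of the remainder.

# Appendices

## A Tools

We use two standard inequalities.

**Gibbs' variational inequality.** If $H$ is $\mu$-integrable and bounded above, then $\mathrm{KL}(\mu\|\nu)\ge\mathbb E_\mu H-\log\mathbb E_\nu e^H$.

**Geometric Brascamp–Lieb inequality** (Ball, 1989). Let unit vectors $u_j$ in a Euclidean space $E$ and numbers $c_j>0$ satisfy $\sum_jc_ju_ju_j^\top=I_E$. Then, for measurable $f_j\ge0$,

$$\int_E\prod_jf_j(\langle u_j,y\rangle)^{c_j}\,dy\le\prod_j\Big(\int_{\mathbb R} f_j\Big)^{c_j}.$$

We need its Gaussian form. Let $Q$ be an orthogonal projection matrix, $c_j=Q_{jj}$, $g\sim\mathcal N(0,Q)$ and $G\sim\mathcal N(0,1)$. For bounded measurable $h_j\ge0$,

$$\mathbb E\prod_jh_j(g_j)\le\prod_j\big\|h_j(\sqrt{c_j}\,G)\big\|_{L^{1/c_j}},\tag{2}$$

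where a factor with $c_j=0$ equals $h_j(0)$. To obtain (2), take $E=\mathrm{range}(Q)$ and $u_j=Qe_j/\sqrt{c_j}$. Let $f_j(t)$ be $h_j(\sqrt{c_j}\,t)^{1/c_j}$ times the standard normal density.

The next lemma controls the factors in (2). Its Hölder error is proportional to $\ell$, the share of a dimension that the concept receives. This keeps the final remainder independent of $d_1$.

**Lemma 7 (One concept).** *Let $\zeta,\zeta'$ be i.i.d., with $\mathbb P(\zeta\ne0)=p$ and $\mathbb E\zeta^2=m$. For $\lambda>0$ and $\delta\in(0,1]$, define*

$$\alpha(x)=\frac1{\delta+(1-\delta)e^{-\lambda x^2}},\qquad\kappa=\mathbb E\big[\alpha(\zeta)(1-e^{-\lambda\zeta^2})\big].$$

*Then*

$$\alpha\le1/\delta,\qquad0\le\log\alpha(x)\le\lambda x^2,\qquad0\le\kappa\le\lambda m/\delta,\qquad\mathbb E\alpha(\zeta)=1+(1-\delta)\kappa.\tag{3}$$

*Suppose further that $p\le\eta\delta$ for some $\eta\le\frac14$. Let $a(x,x')=1$ if $xx'\ne0$, and $a(x,x')=\alpha(x)\alpha(x')$ otherwise. Then $F(u)=\mathbb E[a(\zeta,\zeta')e^{iu(\zeta-\zeta')}]$ is real and nonnegative. For $\ell\in[0,1]$ and $c=1-\ell$,*

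$$\log\big\|F(\sqrt{2\lambda c}\,G)\big\|_{L^{1/c}}\le2\kappa(\ell-\delta)+2\eta\lambda m\,(1+4\ell/\delta).\tag{4}$$

*Proof.* The denominator of $\alpha$ lies between $\max\{\delta,e^{-\lambda x^2}\}$ and $1$. Also $\alpha-1=(1-\delta)\alpha(1-e^{-\lambda x^2})$. These facts give (3).

**Step 1: A pointwise bound.** The function $F$ is real because $a$ is symmetric. Splitting according to which of $\zeta,\zeta'$ vanish gives

$$F(u)=(1-p)^2+2(1-p)\,\mathbb E[\mathbf 1_{\zeta\ne0}\,\alpha(\zeta)\cos u\zeta]+\mathbb E[\mathbf 1_{\zeta\zeta'\ne0}\cos u(\zeta-\zeta')].$$

The last term has absolute value at most $p^2$. Hence $F\ge1-2p-2p/\delta\ge0$. Since $\alpha(0)=1$, we also get $F\le1+A-\psi$, where

$$A=2(1-p)(1-\delta)\kappa,\qquad\psi(u)=2(1-p)\,\mathbb E[\alpha(\zeta)(1-\cos u\zeta)]\in[0,4\eta].$$

Put $Y=\psi(\sqrt{2\lambda c}\,G)$, so that $\mathbb EY=2(1-p)\mathbb E[\alpha(\zeta)(1-e^{-c\lambda\zeta^2})]$. From $c(1-e^{-x})\le1-e^{-cx}\le cx$, we obtain

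$$\mathbb EY\ge2(1-p)c\kappa,\qquad\mathbb EY^2\le4\eta\,\mathbb EY\le8\eta\lambda cm/\delta.\tag{5}$$

**Step 2: The norm.** Let $c>0$ and $q=1/c$. For $y\in[0,1]$,

$$(1-y)^q-1+qy=q(q-1)\int_0^y(y-t)(1-t)^{q-2}dt\le q(q-1)y^2,$$

since the integrand is at most $(y-t)/(1-t)\le y$. Apply this to $y=Y/(1+A)\in[0,1]$, and use $x^{1/q}\le1+(x-1)/q$. Together with (5) and $q-1=\ell/c$, this gives

$$\|1+A-Y\|_{L^q}\le1+A-\mathbb EY+(q-1)\mathbb EY^2\le1+2(1-p)\kappa(\ell-\delta)+8\eta\lambda m\ell/\delta .$$

For $c=0$, the same final bound holds for $F(0)$, because $F(0)\le1+A$. Finally, $-2p\kappa(\ell-\delta)\le2p\kappa\delta\le2\eta\lambda m$. Now (4) follows from $\log x\le x-1$. ∎

## B Proofs

### B.1 Proof of Theorem 1(a)

We may assume that $s/d_2<1/25$, since $D\le1$. We may also assume that $\tau<\infty$, since $D(\infty,d_2)=0$. Set $\eta=\sqrt{s/(6d_2)}<\frac14$ and $R'=R+\tau$. Let $\mu_t$ be the law of $z$ given $T=t$. By the chain rule,

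$$\mathbb E\,\mathrm{KL}(\mu_T\|\nu)=I(z;T)+\tau\le R'.\tag{6}$$

**Step 1: Reduction to subspaces.** Fix $t$. The square-integrable functions of the form $\langle\Psi_t(\cdot),v\rangle$ form a subspace of $L^2(\mu_t)$ of dimension at most $d_2$. Let $\hat z_j$ be the projection of $z_j$ onto it.

For every $w$, the best available prediction is $\langle\hat z,w\rangle$. By isotropy, its squared error averages to $\mathbb E_{\mu_t}\|z-\hat z\|^2$. The coordinates of $\hat z$ span at most $d_2$ dimensions of $L^2(\mu_t)$, so $\hat z$ lies almost surely in a fixed subspace $V_t\subseteq\mathbb R^{d_1}$ of dimension at most $d_2$. Thus

$$S\cdot\mathrm{err}\ge\mathbb E\,\mathrm{dist}(z,V_T)^2.\tag{7}$$

**Step 2: Assigning width to concepts.** Define the set of light concepts,

$$L_t=\{j:p_j\le\eta\ \text{ and }\ \mu_t(z_j\ne0)\le\eta\}.$$

Let $V_t'$ be the coordinate projection of $V_t$ onto $\mathbb R^{L_t}$. Let $Q_t$ be the orthogonal projection of $\mathbb R^{L_t}$ onto $(V_t')^\perp$. Then $\|Q_tz_{L_t}\|\le\mathrm{dist}(z,V_t)$.

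Put $\ell_j(t)=1-(Q_t)_{jj}$ for $j\in L_t$, and $\ell_j(t)=1$ otherwise. Then $\sum_{j\in L_t}\ell_j(t)=\dim V_t'\le d_2$. Set

$$\delta_j=\min\big\{1,\ \mathbb E[\ell_j(T)\mathbf 1_{j\in L_T}]+p_j/\eta\big\}>0.$$

We have $\mathbb P(j\notin L_T)\le p_j/\eta$. This is trivial if $p_j>\eta$, and is Markov's inequality otherwise. Therefore

$$\mathbb E\,\ell_j(T)\le\delta_j,\qquad\sum_j\delta_j\le d':=d_2+s/\eta,\qquad p_j\le\eta\delta_j\ \text{ whenever }p_j\le\eta.\tag{8}$$

**Step 3: A test function on two copies.** Fix $\lambda>0$. Let $\alpha_j,\kappa_j,a_j,F_j$ be the objects of Lemma 7 for the marginal of $z_j$ and the number $\delta_j$. They do not depend on $t$. Fix $t$, drop it from the notation, and define

$$H(z,z')=\sum_{j\in L}\log a_j(z_j,z_j')+\sum_{j\notin L}\log\big(\alpha_j(z_j)\alpha_j(z_j')\big)-\lambda\|Q(z-z')_L\|^2.$$

Using two copies makes the Fourier transforms real, even for asymmetric activations.

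For $j\in L$, (3) gives

$$\mathbb E_{\mu\otimes\mu}\log a_j=2\,\mu(z_j=0)\,\mathbb E_\mu\log\alpha_j\ge2\,\mathbb E_\mu\log\alpha_j-2\eta\lambda\,\mathbb E_\mu z_j^2.$$

Also, $\mathbb E_{\mu\otimes\mu}\|Q(z-z')_L\|^2\le2\,\mathbb E_\mu\|Qz_L\|^2$. Hence

$$\tfrac12\mathbb E_{\mu\otimes\mu}H\ge\sum_j\mathbb E_\mu\log\alpha_j-\eta\lambda\,\mathbb E_\mu\|z\|^2-\lambda\,\mathbb E_\mu\mathrm{dist}(z,V)^2.\tag{9}$$

**Step 4: The exponential moment.** For $g\sim\mathcal N(0,Q)$, we have $e^{-\lambda\|Qy\|^2}=\mathbb Ee^{i\sqrt{2\lambda}\langle g,y\rangle}$. Since $\nu$ is a product measure,

$$\mathbb E_{\nu\otimes\nu}e^H=\prod_{j\notin L}(\mathbb E_\nu\alpha_j)^2\cdot\mathbb E_g\prod_{j\in L}F_j(\sqrt{2\lambda}\,g_j).$$

For $j\notin L$, (3) gives $\log\mathbb E_\nu\alpha_j\le\kappa_j(1-\delta_j)=\kappa_j(\ell_j-\delta_j)$. For the second factor, apply (2) and then (4), whose hypothesis holds by (8). We obtain

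$$\tfrac12\log\mathbb E_{\nu\otimes\nu}e^H\le\sum_j\Big[\kappa_j(\ell_j-\delta_j)+\eta\lambda m_j(1+4\ell_j/\delta_j)\Big].\tag{10}$$

By (8), the average of the right side over $T$ is at most $5\eta\lambda S$.

Apply Gibbs' inequality to $\mu_t\otimes\mu_t$ and $\nu\otimes\nu$, divide by two, and average over $T$. By (6), (7), (9) and (10),

$$R'+\lambda S(\mathrm{err}+6\eta)\ge\sum_j\mathbb E\log\alpha_j(z_j)\qquad\text{for every }\lambda>0.\tag{11}$$

**Step 5: Returning to the program.** Put $\rho_j=\delta_j\alpha_j$. Then $1-\rho_j(x)=(1-\delta_j)e^{-\lambda x^2}\alpha_j(x)$, which implies

$$\log\alpha_j(x)=\mathrm{kl}(\rho_j(x)\|\delta_j)+\lambda x^2(1-\rho_j(x)).$$

Let $R_\lambda$ and $D_\lambda$ be the rate and the objective of $(\delta,\rho)$ in (1). Then (11) reads

$$\mathrm{err}+6\eta\ge D_\lambda+\frac{R_\lambda-R'}{\lambda S}.$$

The $\delta_j$ are positive and do not depend on $\lambda$. By dominated convergence, $R_\lambda$ and $D_\lambda$ are continuous on $[0,\infty)$, with $R_0=0$ and $D_\lambda\to0$ as $\lambda\to\infty$. There are three cases.

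- If $R'=0$, let $\lambda\downarrow0$.
- If $R_\lambda=R'$ for some $\lambda>0$, use that $\lambda$.
- Otherwise $R_\lambda<R'$ for all $\lambda$, and so $D(R',d')=0$.

In each case, $\mathrm{err}+6\eta\ge D(R',d')$.

**Step 6: Removing the extra width.** Convexity gives $\mathrm{kl}(\theta\rho\|\theta\delta)\le\theta\,\mathrm{kl}(\rho\|\delta)$ for $\theta\in[0,1]$. Multiplying a feasible pair by $\theta$ therefore multiplies its width and rate by at most $\theta$. It increases the objective by at most $1-\theta$.

With $\theta=d_2/d'$, this gives $D(R',d_2)\le D(R',d')+s/(\eta d_2)$. The total loss is

$$6\eta+\frac s{\eta d_2}=2\sqrt{6s/d_2}\le5\sqrt{s/d_2}.\qquad∎$$

### B.2 Proof of Theorem 1(b)

We may assume that $s\le d_2$. Take a feasible pair in (1) and reset $\rho_j(0)=\delta_j$. This preserves feasibility and the objective.

Given $z$, form a set $U$ by including each $j$ independently with probability $\rho_j(z_j)$. Let $T=U$ if $|U|\le d_2$. Otherwise, let $T$ be a uniformly random $d_2$-subset of $U$. Use the features $z_T$ and the head $w_T$. The error is $\frac1S\mathbb E\sum_{j\notin T}z_j^2$.

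Let $\omega=\bigotimes_j\mathrm{Ber}(\delta_j)$. By data processing,

$$I(z;T)\le I(z;U)\le\mathbb E\,\mathrm{KL}(\mathrm{law}(U\mid z)\,\|\,\omega)\le R.$$

It remains to bound the cost of trimming $U$. The count $X=|U\setminus\{j\}|$ is independent of $(z_j,\mathbf 1_{j\in U})$. It is a sum of independent Bernoulli variables, with mean and variance at most $d_2+s$. Given $z_j$ and $j\in U$, the probability that $j$ is removed is therefore at most

$$\frac{\mathbb E(X+1-d_2)_+}{d_2}\le\frac{s+1+\frac12\sqrt{d_2+s}}{d_2}\le2.8\sqrt{s/d_2}.$$

The error exceeds the objective by at most this amount. Choosing the pair close enough to optimal completes the proof. ∎

### B.3 Proof of Theorem 2

Put $R=\log M$. The lower bound follows from Theorem 1(a). For the upper bound, note that $s\ge S\to\infty$.

**Step 1: Small rates.** Suppose that $R\le\sqrt S$. By Cauchy–Schwarz, Pinsker's inequality and $|z_j|\le1$, every feasible pair satisfies

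$$\sum_j\mathbb E[z_j^2(\rho_j(z_j)-\delta_j)]\le\sqrt{SR/2}=o(S).$$

Moreover, $\sum_jm_j\delta_j$ is at most the sum of the $d_2$ largest $m_j$. A single expert storing those concepts thus has error at most $D(R,d_2)+o(1)$. From now on, let $R>\sqrt S$.

**Step 2: Bounding the likelihood ratios.** Fix $\varepsilon\in(0,1)$ and take a feasible pair within $\varepsilon$ of the infimum. We may assume that $\rho_j\ge\delta_j$ and $\rho_j(0)=\delta_j$. Multiply the pair by $1-\varepsilon$, as in Step 6 of B.1.

Put $K=1+R/(\varepsilon S)$, and reset $\rho_j(x)$ to $\delta_j$ wherever $\rho_j(x)>e^K\delta_j$. At those points,

$$\mathrm{kl}(\rho_j\|\delta_j)\ge\rho_j\log(\rho_j/\delta_j)-\rho_j\ge(K-1)\rho_j.$$

The reset therefore raises the objective by at most $R/((K-1)S)=\varepsilon$. The new pair has rate at most $(1-\varepsilon)R$ and objective at most $D(R,d_2)+3\varepsilon$.

**Step 3: Concentration.** Construct $(U,T)$ from this pair as in B.2. Let $\iota(z,U)=\log(\mathbb P(U\mid z)/\omega(U))$. It is a sum of independent terms $\iota_j\le K$ with $\mathbb Ee^{-\iota_j}\le1$, and $\mathbb E\iota\le(1-\varepsilon)R$.

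For $u\le K$ we have $u^2\le(2+K)(u-1+e^{-u})$. For $u\le0$ this follows from Taylor's formula, and for $u\ge0$ from $e^{-u}\ge(2-u)/(2+u)$. Hence $\mathbb E\iota_j^2\le(2+K)\mathbb E\iota_j$, and $\mathrm{Var}(\iota)\le(2+K)R$. With $\gamma=(1-\varepsilon/2)R$, Chebyshev's inequality gives

$$\mathbb P(\iota>\gamma)\le\frac{12}{\varepsilon^2R}+\frac4{\varepsilon^3S}=o(1).$$

Since $\mathbb E\|z\|^4\le S^2+S$, Cauchy–Schwarz yields $\mathbb E[\|z\|^2\mathbf 1_{\iota>\gamma}]=o(S)$.

**Step 4: Drawing the experts.** Draw $U_1,\dots,U_M$ i.i.d. from $\omega$, and trim them independently to $T_1,\dots,T_M$. Given $z$, accept index $i$ with probability $e^{\iota(z,U_i)-\gamma}\mathbf 1\{\iota(z,U_i)\le\gamma\}$.

Write $b=\mathbb P(\iota\le\gamma\mid z)$. By concavity in $b$, some index is accepted with probability

$$1-(1-be^{-\gamma})^M\ge b\,(1-e^{-Me^{-\gamma}})=b\,(1-o(1)).$$

The first accepted pair has the law of $(U,T)$ given $z$ and $\iota\le\gamma$. Therefore

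$$\mathbb E\max_i\|z_{T_i}\|^2\ge(1-o(1))\,\mathbb E\big[\|z_T\|^2\mathbf 1_{\iota\le\gamma}\big]\ge S\big(1-D(R,d_2)-3\varepsilon-o(1)\big).$$

Some realization of the experts achieves this bound. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### B.4 Proofs of Corollaries 3 and 4

For flat concepts, convexity lets us take $\rho_j$ constant on $\{\pm1\}$ and equal to $\delta_j$ at zero. Thus $1-D(R,d_2)$ is the maximum of $\sum_jp_j\rho_j/s$ subject to $\sum_j\delta_j\le d_2$ and $\sum_jp_j\mathrm{kl}(\rho_j\|\delta_j)\le R$. We will use

$$\mathrm{kl}(\rho\|\delta)\ge\rho\log(1/\delta)-\log2,\qquad\mathrm{kl}(\rho\|\delta)\le\rho\log(1/\delta)\ \text{ if }\rho\ge\delta.\tag{12}$$

**Uniform frequencies.** By joint convexity, we may replace $\rho_j$ and $\delta_j$ by their averages over $j$. Since $\mathrm{kl}(\rho\|\delta)$ decreases in $\delta$ for $\delta\le\rho$,

$$D(R,d_2)=1-\varrho(d_2/d_1,R/s).\tag{13}$$

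This identity depends only on the marginals. Theorem 2 now gives the first claim of Corollary 3, and (12) gives the second. ∎

**Zipf frequencies.** Here $S=s=(1+o(1))c\log d_1$, so Theorem 2 applies. Under the weights $p_j/s$, the variable $u_j=\log j/\log d_1$ converges in law to the uniform distribution on $[0,1]$.

Fix $u$ with $\beta<u<\min\{1,\beta+\sqrt{2r}\}$. For $j\le d_1^u$, take $\rho_j=1$ and $\delta_j=\min\{1,d_2/(j(1+\log d_1))\}$. Set both to zero for larger $j$. The width is at most $d_2$. The rate is $((u-\beta)^2/2+o(1))\,s\log d_1$, which is eventually below $R=\log M$. Hence $1-D\ge u-o(1)$.

Conversely, take any feasible pair. The concepts with $\delta_j>d_2/j$ have total frequency at most $c\sum_j\delta_j/d_2\le c=o(s)$. Summing over the remaining concepts, (12) gives

$$\frac1s\sum_jp_j\rho_j(u_j-\beta)_+\le r+o(1).$$

For $\theta>0$ we have $\rho_j\le\rho_j(u_j-\beta)_+/\theta+(1-(u_j-\beta)_+/\theta)_+$. Averaging yields $1-D\le r/\theta+\beta+\theta/2+o(1)$. Take $\theta=\sqrt{2r}$ and use $D\ge0$. ∎

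### B.5 Proof of Corollary 5

Draw $z$ from $\nu(\cdot\mid B)$. Let $T$ be an independent uniform permutation of the coordinates, and set $\tilde z=Tz$. Give context $t$ the features $\Psi(t^{-1}\tilde z)$. By Step 1 of B.1, the optimal heads for this model have the same error as the optimal head for $\Psi$ on $B$.

The marginals of $\tilde z$ are flat, with frequency $s_B/d_1$. Let $\tilde\nu$ be their product and $\tilde\tau$ the total correlation of $\tilde z$. Since $\nu$ is a permutation-invariant product measure, the chain rule gives

$$\log(1/\pi)=\mathbb E\,\mathrm{KL}(\mathrm{law}(\tilde z\mid T)\,\|\,\nu)=I(\tilde z;T)+\tilde\tau+\mathrm{KL}(\tilde\nu\|\nu).$$

Theorem 1(a) and (13) prove the first claim. The same identity yields

$$\log(1/\pi)\ge d_1\,\mathrm{kl}(s_B/d_1\,\|\,s/d_1)\ge s_B\log(s_B/s)-s_B+s.$$

Thus $\log(1/\pi)=o(s)$ forces $s_B/s\to1$. The second claim follows from $\varrho(\delta,r)\le\delta+\sqrt{r/2}$. ∎

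### B.6 Proof of Proposition 6

For a fresh input $z$, write

$$J=\langle z,z^\star\rangle,\qquad\Delta=\langle Pz,Pz^\star\rangle-J,\qquad h=(J+\Delta)\mathbf 1\{J+\Delta\ge\tfrac12\},\qquad e=h-J_+ .$$

**Step 1: Projection error.** Given $z$ and $z^\star$, the variable $\Delta$ is an average of $d_2$ independent centered products of Gaussians. Its conditional second moment is at most $2\|z\|^2\|z^\star\|^2/d_2$, and its conditional fourth moment is $O(\|z\|^4\|z^\star\|^4)$.

Each of $\|z\|^2$ and $\|z^\star\|^2$ exceeds $2s$ with probability at most $e^{-s/3}$. Bernstein's inequality therefore gives

$$\mathbb P(|\Delta|\ge\tfrac12)\le2e^{-s/3}+2e^{-\Omega(d_2/s^2)}=d_1^{-\omega(1)}.\tag{14}$$

Recall that $J$ is an integer. If $J\ge1$, then $|e|\le2|\Delta|$. If $J\le0$, then $|e|\le|\Delta|\mathbf 1_{\Delta\ge1/2}$. Hence $e^2\le4\Delta^2J^2+\Delta^2\mathbf 1_{\Delta\ge1/2}$.

Sign symmetry removes the cross terms of $J^2$. For fixed integers $a,b\ge0$, this gives

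$$\mathbb E\big[\|z\|^{2a}\|z^\star\|^{2b}J^2\big]=\sum_j\mathbb E\big[\|z\|^{2a}z_j^2\big]\,\mathbb E\big[\|z\|^{2b}z_j^2\big]=O(ps^{1+a+b}).$$

Using Cauchy–Schwarz and (14) for the terms with the indicator, and $h^2\le2J^2+2e^2$, we conclude that

$$\mathbb Ee^2=O(ps^3/d_2),\qquad\mathbb E[\|z\|^2h^2]=O(ps^2).$$

**Step 2: Bias and variance.** The prediction equals $\langle\hat z,w\rangle$, where $\hat z=\frac2{Np}\sum_ih(z^i)z^i$. Its mean squared error is $\mathbb E\|\hat z-z^\star\|^2$.

Condition on $P$ and $z^\star$. Symmetry gives $\mathbb E_z[zJ_+]=pz^\star/2$, so the bias of $\hat z$ is $\frac2p\mathbb E_z[ze]$. The functions $z_j/\sqrt p$ are orthonormal. By Bessel's inequality, the squared bias is at most $\frac4p\mathbb E_ze^2$. Adding the variance and averaging,

$$\frac1s\mathbb E\|\hat z-z^\star\|^2\le\frac{4\,\mathbb Ee^2}{ps}+\frac{4\,\mathbb E[\|z\|^2h^2]}{Np^2s}=O\Big(\frac{s^2}{d_2}+\frac{d_1}N\Big).$$

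This proves part 1.

**Step 3: The lower bounds.** With probability $1-o(1)$, some $z_j^\star$ is nonzero. Then $z_j=z_j^\star$ with probability $p/2$. Independently, the remaining terms of $J$ have a nonnegative sum with probability at least $\frac12$. Thus $\mathbb P(J\ge1\mid z^\star)\ge p/4$.

By (14) and Markov's inequality, $\mathbb P(|\Delta|\ge\frac12\mid P,z^\star)\le d_1^{-2}$ with probability $1-o(1)$. On these events, $B^\star$ has probability $\pi\ge p/4-d_1^{-2}\ge1/d_1$, so $\log(1/\pi)=o(s)$. Part 2 follows from Corollary 5, and part 3 follows from Corollary 3. ∎
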